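# Instance-Optimal Option Termination, up to a Universal Constant, under Slow Gaussian Reward Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that pays for each deliberation must decide how long to follow a plan while the information behind it goes stale. We solve this problem, instance by instance and up to a universal constant, for finite ergodic MDPs whose rewards are affine in a Gaussian random-walk input. We assume that transitions do not depend on the input, and that the hitting times of the MDP are short compared with both the horizon and the time scale of the drift. We give an explicit termination probability that depends only on the input seen when an option starts. Its loss is within a universal factor of that of the best agent that watches the input for free and interrupts options at will. The factor is independent of the input dimension, the MDP, the horizon and the deliberation cost. When there is a single controlled state, the guarantee holds even against an agent that knows all future inputs. If the drift covariance is unknown, $O(\log H)$ observed increments suffice in every dimension, where $H$ is the effective horizon. The bound then gains an additive $O(\log H)$ deliberations, which is necessary up to a factor $\log\log H$.

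Options let a reinforcement learning agent commit to a behavior for many steps (Sutton et al., 1999), and a deliberation cost gives it a reason to do so (Harb et al., 2018). Lefebvre & Durand (2026) studied the price of such commitments. In their input-driven setting, the agent observes an exogenous input at option boundaries, plans as if the input were frozen, and terminates each option with a fixed probability per step. They derive an upper bound on the resulting loss and minimize it to recommend one termination threshold for the whole environment.

The minimizer of an upper bound need not be close to optimal, and three questions remain. First, how should the termination probability depend on the situation in which an option starts? Lefebvre & Durand leave this open. Second, how much is lost by using a blind timer when one could watch the input and interrupt at the right moment? Third, how much data about the drift is needed to set the timer?

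There are reasons to expect bad answers. A blind agent has to guard against rare changes, whereas a watchful agent pays for a change only when it happens. With a high-dimensional input and exponentially many options, there are many such changes, and the drift covariance cannot be estimated from a few observations.

**Contributions** We answer the three questions for ergodic MDPs with fixed transitions and rewards that are affine in a slowly drifting Gaussian input (Assumptions 2.1 and 2.2). Let $C$ be the deliberation cost. Let $\beta^\star(z)$ be the termination probability at which an option started at input $z$ is expected to lose $C$ through staleness, with a floor of $1/H$. Theorem 3.6 shows that, up to universal constants,

$$
\text{loss of the blind rule }\beta^\star\;\asymp\;\text{least loss with free monitoring}\;\asymp\;C\,\mathbb E\sum_{t\ge0}\gamma^t\beta^\star(Z_t).
$$

This holds for each instance, with no margin or genericity condition on the decision boundaries. For one controlled state, the lower bound also applies to an agent that knows the future. Theorem 4.3 removes knowledge of the covariance at an additive cost $O(C\log H)$, with $O(\log^3H)$ planner calls per deliberation in any dimension. Proposition 4.4 shows that this additive cost is nearly optimal. The proofs rest on one fact: in every dimension, the rate at which a plan goes stale satisfies the Li–Yau inequality of dimension *one*.

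## 1. Background

Consider an input-driven MDP (Mao et al., 2018) with finite state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $P(\cdot\mid s,a)$ and reward $R(s,a,z)$. The input $Z_t\in\mathbb R^d$ evolves independently of the transition noise and of the agent's randomness. The process starts from a fixed pair $(s_0,z_0)$. The discount factor is $\gamma$, and $H:=1/(1-\gamma)$.

**Options and agents** At time $t$, an agent $\mu$ holds an intra-option policy $\pi_t\in\Pi:=\mathcal A^{\mathcal S}$. Let $I_t\in\{0,1\}$ indicate a deliberation, which costs $C>0$. We require $I_0=1$, and $\pi_t=\pi_{t-1}$ whenever $I_t=0$. The agent's value is

$$
V^\mu:=\mathbb E\sum_{t\ge0}\gamma^t\big(R(S_t,\pi_t(S_t),Z_t)-CI_t\big).
$$

All agents may randomize and may use the state history. They differ in what they know about the input.

- A *blind* agent learns about the input only by deliberating. It chooses $I_t$ first and, if $I_t=1$, sees $Z_t$ before choosing $\pi_t$.
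- A *monitoring* agent sees $Z_0,\dots,Z_t$ for free before choosing $(I_t,\pi_t)$. This class contains all blind agents and all termination functions $\beta_o(s,z)$.
- A *prophet* sees the entire input sequence in advance.

**Frozen-input planning** Let $V_z^\pi$ and $V_z^*$ be the value of $\pi$ and the optimal value in the ordinary MDP with reward $R(\cdot,\cdot,z)$. Let $\pi_z$ be a policy that is optimal from every state of that MDP, with ties broken in a fixed order. Define

$$
F(z):=(1-\gamma)V_z^*(s_0),\qquad g_\pi(z):=F(z)-(1-\gamma)V_z^\pi(s_0)\ge0 .
$$

A *planner call* returns $\pi_z$ and $F(z)$.

## 2. Commitment Loss under Reward Drift

### 2.1. Structure and Notation

**Assumption 2.1** (Gaussian drift and affine rewards). The increments $\xi_{t+1}:=Z_{t+1}-Z_t$ are i.i.d. $\mathcal N(0,\Sigma)$, and $R(s,a,z)=r(s,a)+\langle\psi(s,a),z\rangle$.

The dimension, the features $\psi$ and the covariance are arbitrary. For example, every entry of the reward table may follow its own random walk, with any correlations between entries. This is the reward model of successor features (Barreto et al., 2017) with a drifting task vector. The case $|\mathcal S|=1$ already includes repeated routing or matching with drifting edge weights.

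We measure one step of drift by $L:=\mathbb E\max_{s,a}\langle\psi(s,a),\xi_1\rangle$.

**Assumption 2.2** (Ergodicity and slow drift). There is $D\ge1$ such that, under every $\pi\in\Pi$, the expected time to reach any state from any other is at most $D$. Moreover,

$$
D\bar\beta\le\varepsilon_0,\qquad\text{where }\ \bar\beta:=\max\{1/H,\ (L/C)^{2/3}\}
$$

and $\varepsilon_0\le1/8$ is a sufficiently small universal constant.

When $|\mathcal S|=1$ we take $D=1$. Both assumptions are in force except in Section 5. They imply $L\le C$ and $\gamma^H\ge1/4$. We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $a\asymp b$ if also $b\lesssim a$.

Let $W$ be a Brownian motion with $W_t\sim\mathcal N(0,t\Sigma)$. The *staleness* of a plan of age $t$ made at $z$ is

$$
v(z,t):=\mathbb EF(z+W_t)-F(z).
$$

Each function $(1-\gamma)V_z^\pi(s_0)$ is affine in $z$, with slope in the convex hull of the features. Hence $F$ and $g_\pi$ are convex and Lipschitz, $v$ is nondecreasing in $t$, and

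$$
\mathbb Eg_\pi(z+W_t)=g_\pi(z)+v(z,t),\qquad 0\le v(z,t)\le L\sqrt t. \tag{1}
$$

For $f\ge0$, we write $\nu(f):=\mathbb E\sum_{t\ge0}\gamma^tf(Z_t)$.

### 2.2. Commitment Loss

**Definition 2.3** (Commitment loss). Let $V^\star$ be the optimal value of a monitoring agent when deliberation is free. Set

$$
\mathcal L(\mu):=V^\star-V^\mu,\qquad \mathcal L^\star:=\inf_{\mu\text{ monitoring}}\mathcal L(\mu).
$$

Unlike the baseline of Lefebvre & Durand (2026), $V^\star$ pays no deliberation costs. Thus $\mathcal L$ counts all of the agent's charges as well as its loss from stale plans. To separate the two, define the Bellman gap

$$
\delta_\pi(s,z):=V_z^*(s)-R(s,\pi(s),z)-\gamma(P^\pi V_z^*)(s)\ge0,
$$

and let

$$
\mathcal R(\mu):=\mathbb E\sum_{t\ge0}\gamma^t\big(\delta_{\pi_t}(S_t,Z_t)+CI_t\big),\qquad \Gamma:=\gamma\,\nu\big(v(\cdot,1)\big).
$$

**Lemma 2.4** (Decomposition).

*(a) Every monitoring agent satisfies $|\mathcal L(\mu)-\mathcal R(\mu)|\le4D\Gamma$. If $|\mathcal S|=1$, then $\mathcal L(\mu)=\mathcal R(\mu)$, also for prophets.*

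*(b) If a fixed policy $\pi$ is run for $m$ steps from any $(s,z)$, then*

$$
\Big|\,\mathbb E\sum_{j<m}\gamma^j\delta_\pi(S_j,Z_j)-\sum_{j<m}\gamma^j\big(g_\pi(z)+v(z,j)\big)\Big|\le4D\big(g_\pi(z)+v(z,m)\big).
$$

The proof uses the fact that the suboptimality of a policy is almost the same from every state, in relative terms (see Appendix A). This is why no bound on the rewards is needed.

## 3. Optimal Termination under a Known Drift

Let $\beta:\mathbb R^d\to[1/H,1]$ be measurable. Whenever it deliberates at input $z$, the blind agent $\mu_\beta$ starts the policy $\pi_z$ with termination probability $\beta(z)$. The option's duration $K$ is therefore geometric on $\{1,2,\dots\}$. Each such option has state-independent termination in the sense of Lefebvre & Durand (2026).

**Definition 3.1** (Balanced termination rate). For $K$ geometric with parameter $b$, let

$$
U(z,b):=\sum_{k\ge1}(1-b)^{k-1}v(z,k)=\frac{\mathbb Ev(z,K)}{b},\qquad
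\beta^\star(z):=\min\{b\in[1/H,1]:U(z,b)\le C\}.
$$

By (1), $U(z,b)\le Lb^{-3/2}$, so $\beta^\star$ is well defined and at most $\bar\beta$. The rule looks only one option ahead and involves no dynamic programming over inputs.

### 3.1. Upper Bound

**Lemma 3.2** (Blind agents). *Let $M_\beta:=\mathbb E\sum_t\gamma^tI_t$ under $\mu_\beta$.*

*(a) $M_\beta\le1+\nu(\beta)+\log(H\beta(z_0))$.*

*(b) For an option started at input $z$, the expected sum of gaps, discounted from its start, is at most $2CH^{3/2}$. It is at most $(1+4\varepsilon_0)C$ if $\beta(z)\ge\beta^\star(z)$.*

*(c) $\Gamma\le\bar\beta\,CM_{\beta^\star}$.*

Part (a) telescopes the logarithm of the rate and needs no regularity of $\beta$ (see Appendix B).

### 3.2. Lower Bound

Writing $Z_t=z_0+\Sigma^{1/2}Z'_t$ and absorbing $\Sigma^{1/2}$ into the features changes none of the quantities above. We therefore take $\Sigma=I$ in the analysis. Let $u:=\partial_tv$.

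**Lemma 3.3** (Dimension-free Li–Yau inequality). *If $F$ is affine, then $u\equiv0$. Otherwise $u$ is smooth and positive for $t>0$, and:*

*(a) $\partial_tu=\frac12\Delta u$ and $\mathbb Eu(z+W_s,t)=u(z,t+s)$;*

*(b) $\sqrt t\,u(z,t)$ is nondecreasing in $t$ and at most $L/2$, and $v\le2tu$;*

*(c) $\Delta\log u\ge-1/t$.*

A general positive solution of this heat equation only satisfies $\Delta\log u\ge-d/t$ (Li & Yau, 1986). The improvement comes from convexity in $(z,\sqrt t)$ (see Appendix C).

Let $\mathbb D:=\{1,2,4,\dots\}$ and define

$$
\Phi(z,t):=\Big(\frac{t^2u(z,t)}{C}\Big)^{1/4},\qquad \tau(z):=\min\{t\in\mathbb D:\Phi(z,t)>1\},\qquad N_0:=\nu(1/\tau),
$$

$$
\Lambda(z):=\sum_{t\in\mathbb D,\ t\ge\tau(z)}\gamma^{4t}\,\frac{\Phi(z,t)}{t},\qquad \lambda(z):=\Lambda(z)+\frac1H .
$$

If $F$ is affine, then $\tau=\infty$ and $\Lambda=0$. By Lemma 3.3(b), $\Phi(z,t)/t^{3/8}$ is nondecreasing in $t$ and $\Phi^4\le(\bar\beta t)^{3/2}$. In particular,

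$$
\tau(z)>1/\bar\beta\ge D/\varepsilon_0. \tag{2}
$$

One can think of $\tau(z)$ as the age at which expected staleness becomes worth a deliberation. At some inputs this expectation is driven by rare, large losses, and $\Lambda(z)$ is then much larger than $1/\tau(z)$. These are the inputs at which monitoring has a large local advantage. The next lemma shows that they cannot dominate along the trajectory.

**Lemma 3.4** (Hardy-type inequality).

*(a) $\nu(\Lambda)\le28N_0$.*

*(b) For all $z$ and $t\ge1$, $\;v(z,t)\lesssim C\lambda(z)\,(1+\lambda(z)t)^3e^{64t/H}$. Consequently $\beta^\star\lesssim\lambda$.*

*(c) $H\lambda(z_0)\lesssim(1+N_0)^4$.*

The proof compares consecutive dyadic scales (see Appendix D). Lemma 3.3(c) limits the growth from one scale to the next to $2^{7/8}$. The argument needs a factor below $2$, which the classical inequality would give only for $d=1$.

**Lemma 3.5** (Lower bound). *Every monitoring agent satisfies $\mathcal R(\mu)\gtrsim C(1+N_0)$. If $|\mathcal S|=1$, so does every prophet.*

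At most inputs, in the sense of Lemma 3.4(a), an agent loses a constant fraction of $C$ within $8\tau(z)$ steps whether or not it deliberates. We add up these losses over windows with bounded overlap (see Appendix E).

**Theorem 3.6** (Instance-optimal termination). *Under Assumptions 2.1 and 2.2,*

$$
\mathcal L(\mu_{\beta^\star})\;\asymp\;\mathcal L^\star\;\asymp\;C\,\mathbb E\sum_{t\ge0}\gamma^t\beta^\star(Z_t).
$$

*If $|\mathcal S|=1$, the same holds with $\mathcal L^\star$ replaced by the infimum of $\mathcal L$ over prophets. All implied constants are universal.*

The theorem combines the preceding lemmas (see Appendix F). Frozen-input planning, blindness between boundaries and memoryless termination together cost only a constant factor, provided the termination probability is chosen afresh at each boundary.

## 4. Optimal Termination under an Unknown Drift

Suppose now that the agent knows $P,r,\psi,\gamma$ and $C$, but not $\Sigma$. A small sample cannot estimate $\Sigma$ in high dimension, and it can miss the rare events that determine $v$. We use medians at several enlarged scales instead.

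**Definition 4.1** (Median rule). Let $\ell:=\lceil\log_2H\rceil$ and $n:=48\ell+1$. Let $\kappa$ be a sufficiently large universal constant. The blind agent $\widehat\mu$ deliberates at times $0,\dots,2n$, selecting $\pi_{Z_t}$ each time, and forms

$$
\zeta_i:=(\xi_{2i-1}-\xi_{2i})/\sqrt2,\qquad i=1,\dots,n.
$$

Write $h_z(x):=F(z+x)+F(z-x)-2F(z)$. A rate $b\in\{1,\frac12,\dots,2^{-\ell}\}$ *passes* at $z$ if

$$
\operatorname*{median}_{i\le n}\ h_z\big(j\zeta_i/\sqrt b\big)\le2^jCb\qquad\text{for all }j=1,\dots,2\ell.
$$

Let $\widehat\beta(z):=\min\{1,\kappa b\}$ for the smallest passing $b$, and $\widehat\beta(z):=1$ if no rate passes. From time $2n$ on, the agent acts as $\mu_{\widehat\beta}$.

The agent reuses the same $n$ vectors forever. It makes $O(\log^3H)$ planner calls per deliberation and uses $O(\log H)$ distinct termination probabilities.

**Lemma 4.2** (Learned rate). *For each fixed $z$, with probability at least $1-H^{-3}$,*

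$$
\beta^\star(z)\le\widehat\beta(z)\lesssim\lambda(z)+\ell/H.
$$

The sublevel sets of $h_z$ are symmetric and convex, so a median at a large scale controls a tail at a smaller one (see Appendix G). The learned rate may be too cautious at individual inputs, but Lemma 3.4(a) bounds the total excess.

**Theorem 4.3** (Commitment loss under an unknown drift). *Under Assumptions 2.1 and 2.2, for every dimension $d$ and covariance $\Sigma$,*

$$
\mathcal L(\widehat\mu)\lesssim\mathcal L^\star+C\log H.
$$

*If $|\mathcal S|=1$, the same holds against prophets.*

The proof is in Appendix H. Since $\mathcal L^\star\ge C$, the next result shows that the additive term cannot be replaced by $o(C\log H/\log\log H)$.

**Proposition 4.4** (Price of an unknown drift). *For every sufficiently large integer $H$, there are two instances that satisfy Assumptions 2.1 and 2.2, have $d=|\mathcal S|=1$, and differ only in $\Sigma$, such that every blind agent that is not told $\Sigma$ satisfies*

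$$
\mathcal L(\mu)\gtrsim\frac{\log H}{\log\log H}\,\mathcal L^\star
$$

*on at least one of them.*

The proof is a change of measure between a nearly static input and a faster one (see Appendix I).

## 5. Examples

Three examples show why the rate must depend on the input, and why neither half of Assumption 2.1 can simply be dropped.

**Proposition 5.1.** *Let $|\mathcal S|=d=C=1$ and $\mathcal A=\{+,-\}$, and let $H\to\infty$.*

*(a) (One global rate.) Take $R(\pm,z)=\pm z/\sqrt H$, $z_0=0$ and standard Gaussian increments. Then $\mathcal L(\mu_{\beta^\star})=O(H^{1/3})$, while frozen-input planning with any constant termination probability loses $\Omega(\sqrt H)$.*

*(b) (Jumps.) Keep these rewards and take $z_0=\sqrt H/2$. Let the increments equal $\pm\sqrt H$ with probability $1/(2H)$ each, and $0$ otherwise. Then $\mathcal L^\star\le2$, while every blind agent loses $\Omega(\sqrt H)$.*

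*(c) (Non-affine rewards.) Take $R(\pm,z)=\min\{0,1\pm z/\sqrt H\}$, $z_0=0$ and standard Gaussian increments. Then $\mathcal L^\star=O(1)$, while the least loss of a blind agent tends to infinity.*

The proofs are in Appendix J. The cube root in (a) is familiar from hysteresis under switching costs (Dixit, 1991). The increments in (b) have the same mean and variance as those in (a).

## 6. Related Work

**Deliberation and sensing costs** Our questions come from Lefebvre & Durand (2026). Their drift bound allows input-dependent transitions and requires bounded increments, so neither setting contains the other. They give no matching lower bound. Huang & Zhu (2021) and Kapoor & Nair (2025) develop dynamic-programming methods for MDPs with costly updates or sensing. Musavi et al. (2026) schedule replanning from an upper bound on dynamic regret. Immorlica et al. (2021) give approximately optimal schedules for buying samples of a drifting state, compared with other purchasing schedules. In our comparison, the competitor receives its observations for free.

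**Event- and self-triggered control** Monitoring and blind agents correspond to event-triggered and self-triggered controllers (Anta & Tabuada, 2010). The closest classical result is that of Åström & Bernhardsson (2002). For a scalar Brownian integrator at a given mean sampling rate, event triggering reduces the quadratic cost of periodic sampling by a factor of three; see also Rabi et al. (2009). That problem is translation invariant and has a single time scale. Ours has arbitrary polyhedral decision regions in any dimension, and the appropriate duration can vary by orders of magnitude along one trajectory. Kleer et al. (2026) study sample-based prophet inequalities for stopping a random walk.

**Analytic tools** Lemma 3.3(c) is a linear counterpart of Hamilton's (1995) Harnack inequality for convex mean curvature flow. The idea of deriving such inequalities from space–time convexity is explained by Helmensdorfer & Topping (2013). Powers of heat solutions are combined with Li–Yau inequalities by Bennett & Bez (2015). Our moment estimates adapt arguments of Hoffmann-Jørgensen (1974), Garsia (1973) and Fernique (1970). Our contribution is to use these tools to compare all termination rules with one explicit rule.

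## 7. Conclusion

For ergodic MDPs with slowly drifting Gaussian rewards, we characterized the cost of commitment on each instance up to universal constants. It is attained by running each option until it is expected to have lost one deliberation's worth of reward. Free monitoring improves on this by at most a constant factor. A logarithmic sample of the drift suffices to set the timers, at the price of logarithmically many additional deliberations.

**Limitations and future work** The constants in our proofs are very large and $\varepsilon_0$ is very small, so the results give no useful numerical guarantee at practical scales. The ergodicity assumption excludes irreversible decisions, and we do not treat input-dependent transitions or mean-reverting inputs. The comparison with prophets covers only one controlled state. A factor $\log\log H$ separates Theorem 4.3 from Proposition 4.4.

## A. Proof of Lemma 2.4

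Let $G_\pi(s,z):=V_z^*(s)-V_z^\pi(s)$, so that $G_\pi=\delta_\pi+\gamma P^\pi G_\pi$ and $G_\pi(s_0,z)=Hg_\pi(z)$. Let $T$ be the hitting time of $s'$ from $s$ under $\pi$. Since $\delta_\pi\ge0$, Jensen's inequality gives

$$
G_\pi(s,z)\ge\mathbb E[\gamma^T]\,G_\pi(s',z)\ge\gamma^DG_\pi(s',z).
$$

Apply this in both directions, with $\gamma^D\ge1-D/H\ge1/2$. The function $e_\pi(s,z):=G_\pi(s,z)-Hg_\pi(z)$ then satisfies

$$
|e_\pi(s,z)|\le2Dg_\pi(z). \tag{3}
$$

**(a)** Substituting the definition of $\delta$ into $V^\mu$ and telescoping gives

$$
V^\mu=V^*_{z_0}(s_0)-\mathcal R(\mu)+\mathbb E\sum_{t\ge0}\gamma^{t+1}\big[V^*_{Z_{t+1}}(S_{t+1})-V^*_{Z_t}(S_{t+1})\big].
$$

For a monitoring agent, $\xi_{t+1}$ is independent of $(S_{t+1},Z_t)$. Put $\pi'=\pi_{Z_t}$. The function $z\mapsto V_z^{\pi'}(S_{t+1})$ is affine and equals $V^*_{Z_t}(S_{t+1})$ at $Z_t$. So the bracket has the same conditional mean as $G_{\pi'}(S_{t+1},Z_{t+1})$. By (1) and (3), this mean is within $2Dv(Z_t,1)$ of $Hv(Z_t,1)$. Therefore

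$$
\big|V^\mu+\mathcal R(\mu)-V^*_{z_0}(s_0)-H\Gamma\big|\le2D\Gamma.
$$

The same inequality holds when deliberation is free. In that case $\mathcal R\ge0$, with equality for $\pi_t=\pi_{Z_t}$. Hence $|V^\star-V^*_{z_0}(s_0)-H\Gamma|\le2D\Gamma$, and the first claim follows.

If $|\mathcal S|=1$, then $\delta_\pi=g_\pi=F-R(s_0,\pi(s_0),\cdot)$ and $V^\star=\mathbb E\sum_t\gamma^tF(Z_t)$. So $\mathcal L=\mathcal R$ for every agent.

**(b)** We have $\delta_\pi=g_\pi+e_\pi-\gamma P^\pi e_\pi$. By (1) and telescoping, the difference to be bounded equals

$$
e_\pi(s,z)-\gamma^m\mathbb Ee_\pi(S_m,Z_m)+\sum_{j<m}\gamma^{j+1}\mathbb E\big[e_\pi(S_{j+1},Z_{j+1})-e_\pi(S_{j+1},Z_j)\big].
$$

By (3), the first two terms total at most $4Dg_\pi(z)+2Dv(z,m)$ in absolute value.

For the sum, put $\pi'=\pi_{Z_j}$. The difference $e_\pi-e_{\pi'}$ is affine in the input, and $e_{\pi'}(\cdot,Z_j)=0$. So the $j$-th bracket has conditional mean at most $2Dv(Z_j,1)$ in absolute value. Finally,

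$$
\sum_{j<m}\mathbb Ev(Z_j,1)=\mathbb EF(Z_m)-F(z)=v(z,m), \tag{4}
$$

which completes the proof. ∎

## B. Proof of Lemma 3.2

Let $0=T_0<T_1<\cdots$ be the deliberation times. Put $b_i:=\beta(Z_{T_i})$ and $y_i:=\log(Hb_i)\in[0,\log H]$.

**(a)** Given the history at $T_i$, the duration $K$ is independent of future inputs, and $\mathbb P(K\ge k)=\mathbb P(K=k)/b_i$. Hence

$$
\mathbb E\sum_{T_i<t\le T_{i+1}}\gamma^t\beta(Z_t)=\mathbb E\Big[\gamma^{T_{i+1}}\frac{b_{i+1}}{b_i}\Big]\ge\mathbb E\big[\gamma^{T_{i+1}}(1+y_{i+1}-y_i)\big],
$$

using $x\ge1+\log x$. Summing over $i$ gives

$$
\nu(\beta)\ge M_\beta-1-y_0+\mathbb E\sum_i(\gamma^{T_i}-\gamma^{T_{i+1}})y_i\ge M_\beta-1-y_0.
$$

**(b)** Let $b=\beta(z)$. Condition on $K$ and apply Lemma 2.4(b) with $g_{\pi_z}(z)=0$. The expected sum of gaps is at most

$$
U(z,b)+4D\,\mathbb Ev(z,K).
$$

This is always at most $LH^{3/2}+4DL\sqrt H\le2CH^{3/2}$. Both terms are nonincreasing in $b$. At $b=\beta^\star(z)$ they are at most $C$ and $4D\bar\beta C\le4\varepsilon_0C$, respectively.

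**(c)** Split the sum defining $\Gamma$ along the options of $\mu_{\beta^\star}$. By (4), option $i$ contributes at most $\mathbb E[\gamma^{T_i}v(Z_{T_i},T_{i+1}-T_i)]\le\bar\beta C\,\mathbb E\gamma^{T_i}$. ∎

## C. Proof of Lemma 3.3

Let $\Psi(z,\rho):=\mathbb EF(z+\rho W_1)$. This function is jointly convex in $(z,\rho)$, because $F$ is convex. It is smooth for $\rho>0$.

Since $F$ is Lipschitz, $\Psi(z,\sqrt t)$ is its heat flow, and $u=\frac12\Delta\Psi\ge0$. Part (a) follows by differentiating the semigroup identity. If $u(z,t)=0$ somewhere, then (a) and continuity give $u(\cdot,s)\equiv0$ for all $s<t$. A convex harmonic function is affine, so letting $s\to0$ shows that $F$ is affine.

At $\rho=\sqrt t$ we have $\partial_\rho\Psi=2\sqrt t\,u$. This derivative is nondecreasing by convexity, and it is at most $L$ by (1). Convexity also gives $v\le\rho\,\partial_\rho\Psi=2tu$. This proves (b).

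The Hessian of $\Psi$ is positive semidefinite, so $(\partial_i\partial_\rho\Psi)^2\le\partial_i^2\Psi\cdot\partial_\rho^2\Psi$ for each coordinate $i$. Sum over $i$ and substitute

$$
\nabla\partial_\rho\Psi=2\sqrt t\,\nabla u,\qquad\Delta\Psi=2u,\qquad\partial_\rho^2\Psi=2u+2t\Delta u.
$$

The result is $t|\nabla u|^2\le u^2+tu\Delta u$. Dividing by $tu^2$ gives (c). ∎

## D. Proof of Lemma 3.4

The statements are trivial if $F$ is affine, so assume that it is not. Let $Q:=t^{-3/8}u^{1/4}$, which is a constant multiple of $t^{-7/8}\Phi$. The heat equation gives $\partial_t\log u=\frac12\Delta\log u+\frac12|\nabla\log u|^2$. With Lemma 3.3(c), this yields

$$
\tfrac12\Delta Q-\tfrac14\partial_tQ=\tfrac3{32}\,Q\,\big(\Delta\log u+1/t\big)\ge0.
$$

By Itô's formula, $Q(z+W_s,t-s/4)$ is a local submartingale for $0\le s\le2t$. It is bounded by Lemma 3.3(b), so it is a submartingale. Since $t/(t-s/4)\le2$,

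$$
\Phi(z,t)\le2^{7/8}\,\mathbb E\Phi(z+W_s,\,t-s/4)\qquad(0\le s\le2t). \tag{5}
$$

**(a)** Apply (5) at time $2t$ with $s=4t$. By Jensen's inequality and $2^{7/8}-1\le1$,

$$
(\Phi(z,2t)-1)_+\le2^{7/8}\,\mathbb E\big(\Phi(z+W_{4t},t)-1\big)_++\mathbf 1\{\Phi(z,2t)>1\}. \tag{6}
$$

For $t\in\mathbb D$, put

$$
a_t:=\frac{\gamma^{4t}}t\,\nu\big((\Phi(\cdot,t)-1)_+\big),\qquad b_t:=\frac{\gamma^{4t}}t\,\nu\big(\mathbf 1\{\tau\le t\}\big).
$$

For $f\ge0$ and an integer $j\ge0$, shifting time gives $\nu(\mathbb Ef(\cdot+W_j))\le\gamma^{-j}\nu(f)$. Integrating (6) therefore yields

$$
a_{2t}\le2^{-1/8}a_t+b_{2t}.
$$

By (2), $a_1=0$. Hence $\sum_ta_t\le(1-2^{-1/8})^{-1}\sum_tb_t\le13\sum_tb_t$. Also $\sum_tb_t\le2N_0$. So $\nu(\Lambda)=\sum_t(a_t+b_t)\le28N_0$.

**(b)** Write $\lambda=\lambda(z)$, and let $t'$ be the least element of $\mathbb D$ with $t'\ge t+1/\lambda$. Then $t'\le2t+2/\lambda\le2t+2H$. By the definitions of $\tau$ and $\Lambda$,

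$$
\Phi(z,t')\le1+\Lambda(z)t'\gamma^{-4t'}\le2\lambda t'\gamma^{-4t'}.
$$

Using $v\le2tu$ and $\gamma^{-1}\le e^{2/H}$, we get

$$
v(z,t)\le v(z,t')\le\frac{2C\Phi(z,t')^4}{t'}\lesssim C\lambda(1+\lambda t)^3e^{64t/H}.
$$

In particular $v(z,k)\lesssim C\lambda e^{67\lambda k}$. For $134\lambda\le b\le1$, summing the geometric series gives $U(z,b)\lesssim C\lambda/b$. So there is a universal $c\ge134$ such that either $c\lambda>1$ or $U(z,c\lambda)\le C$. In both cases $\beta^\star(z)\le c\lambda$.

**(c)** Let $t\in\mathbb D$ with $t\ge H$, and let $0\le j\le H$ be an integer. By (5) and the monotonicity of $\Phi$ in time,

$$
(\Phi(z_0,t)-2)_+\le2\,\mathbb E(\Phi(Z_j,t)-1)_+ .
$$

Multiply by $\gamma^j\ge1/4$ and sum over $j$ to get $H(\Phi(z_0,t)-2)_+\le8\nu((\Phi(\cdot,t)-1)_+)$. Thus

$$
\sum_{t\in\mathbb D,\ t\ge H}\gamma^{4t}\frac Ht\,\Phi(z_0,t)\le4+8\nu(\Lambda)\lesssim1+N_0.
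$$

In particular, $\phi:=\Phi(z_0,H')\lesssim1+N_0$, where $H'$ is the least element of $\mathbb D$ with $H'\ge H$.

The remaining terms of $H\Lambda(z_0)$ are present only if $\tau(z_0)<H$, and they sum to at most $2\phi H/\tau(z_0)$. Since $\Phi/t^{3/8}$ is nondecreasing, $H/\tau(z_0)\le\phi^{8/3}$. This proves (c). ∎

## E. Proof of Lemma 3.5

We first need a moment bound.

**Lemma E.1.** *If $g\ge0$ is convex and Lipschitz, then $\mathbb Eg(W_t)^2\le3\,(\mathbb Eg(W_{9t}))^2$.*

*Proof.* Let $a:=\mathbb Eg(W_{9t})\ge g(0)$. For $x>a$, the set $\mathcal K:=\{g<x\}$ is convex and contains $0$. By Doob's inequality, $W$ leaves $\mathcal K$ by time $9t$ with probability at most $a/x$.

After each exit, restart the increments from zero. By the strong Markov property, three successive exits occur by time $9t$ with probability at most $(a/x)^3$. Otherwise $W_{9t}$ is a sum of three vectors in the closure of $\mathcal K$, some possibly zero, and so $g(W_{9t}/3)\le x$.

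Since $W_{9t}/3$ has the law of $W_t$, we get $\mathbb P(g(W_t)>x)\le(a/x)^3$. Integrating gives $\mathbb Eg(W_t)^2\le a^2+\int_a^\infty2x(a/x)^3dx=3a^2$. ∎

We always have $\mathcal R(\mu)\ge C$, so we may assume that $F$ is not affine.

**Step 1: Regular inputs.** Call $z$ *regular* if $\tau(z)\le H/512$ and $\Phi(z,128\tau(z))\le2^{15}$. If only the first condition holds, the term $t=128\tau(z)$ shows that $\Lambda(z)\ge64/\tau(z)$. By Lemma 3.4(a) and $\nu(1)=H$,

$$
N_0\le\nu(\mathbf 1_{\rm reg}/\tau)+\tfrac{28}{64}N_0+512.
$$

As $N_0\le H$ is finite,

$$
N_0\le2\,\nu(\mathbf 1_{\rm reg}/\tau)+1024. \tag{7}
$$

In Steps 2–4, the input starts at a regular $z$. Put $\tau=\tau(z)$ and $m=8\tau$, so that $\gamma^m\ge1/4$. The monotonicity of $\sqrt t\,u$ gives

$$
v(z,t')-v(z,t)\ge2C\tau^{-3/2}\big(\sqrt{t'}-\sqrt t\big)\qquad(t'\ge t\ge\tau), \tag{8}
$$

$$
u(z,16\tau)\lesssim C/\tau^2,\qquad v(z,t)\lesssim C/\tau\qquad(t\le128\tau). \tag{9}
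$$

**Step 2: Keeping a policy is costly.** Run a fixed $\pi$ from any state, and let $X:=\sum_{j<m}\gamma^j\delta_\pi(S_j,Z_j)$. By (8), $v(z,j)\ge2C/\tau$ for $j\ge4\tau$. Lemma 2.4(b), (2) and (9) give

$$
\mathbb EX\ge2\tau g_\pi(z)+2C-4D\big(g_\pi(z)+v(z,m)\big)\ge\tau g_\pi(z)+C,
$$

provided $\varepsilon_0$ is small enough.

Let $\mathcal F_i$ be the history at time $i$. Applying Lemma 2.4(b) at that time and using (1),

$$
\mathbb E\Big[\sum_{j=i}^{m-1}\gamma^j\delta_\pi(S_j,Z_j)\,\Big|\,\mathcal F_i\Big]\le(m+4D)\,\mathbb E[g_\pi(Z_m)\mid\mathcal F_i].
$$

Since $4D\le m$, expanding the square gives $\mathbb EX^2\le4m\,\mathbb E[Xg_\pi(Z_m)]$. By Cauchy–Schwarz, Lemma E.1 and (9),

$$
\|X\|_2\le4\sqrt3\,m\big(g_\pi(z)+v(z,72\tau)\big)\lesssim\tau g_\pi(z)+C.
$$

The Paley–Zygmund inequality now gives $\mathbb P(X\ge C/2)\ge2p_0$ for a universal $p_0>0$.

**Step 3: Keeping the best action in hindsight is costly.** Suppose that $|\mathcal S|=1$. Let $\bar Z:=\frac1m\sum_{j<m}Z_j$. Since rewards are affine,

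$$
J:=\min_\pi\sum_{j<m}g_\pi(Z_j)=\sum_{j<m}F(Z_j)-mF(\bar Z).
$$

The average $\bar Z$ is Gaussian with mean $z$ and covariance $\omega I$, where $\omega=m^{-2}\sum_{i<m}i^2\le m/3$. Since $m\ge32$,

$$
\bar\rho:=\frac1m\sum_{j<m}\sqrt j\ge\frac{2(m-1)^{3/2}}{3m}\ge\sqrt{m/3}+\frac{\sqrt m}{20}.
$$

The convexity of $\rho\mapsto v(z,\rho^2)$ and (8) give

$$
\mathbb EJ\ge m\big(v(z,\bar\rho^2)-v(z,m/3)\big)\ge\frac{8^{3/2}}{10}\,C\ge2C.
$$

Also $0\le J\le\sum_{j<m}g_{\pi_z}(Z_j)$, so $\|J\|_2\lesssim C$ by Lemma E.1 and (9). After decreasing $p_0$ if necessary, Paley–Zygmund gives $\mathbb P(J\ge C)\ge2p_0$.

**Step 4: The time scale rarely collapses.** Let $0<\eta<1$. If $\tau(Z_j)<\eta\tau$ for some $j<m$, then Lemma 3.3(b) gives

$$
u(Z_j,2m-j)\ge\frac{C}{\tau(Z_j)^{3/2}\sqrt{2m}}\ge\frac{C}{4\eta^{3/2}\tau^2}.
$$

The left side is a nonnegative martingale in $j$, with mean $u(z,16\tau)\lesssim C/\tau^2$. By the maximal inequality, this event has probability $\lesssim\eta^{3/2}$. Fix a universal $\eta$ for which the probability is at most $p_0$.

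**Step 5: Summing over windows.** Return to the agent $\mu$. Write $\tau_t:=\tau(Z_t)$ and $Y_t:=\delta_{\pi_t}(S_t,Z_t)+CI_t$. Let $E_t$ be the event that $Z_t$ is regular and $\tau_{t+j}\ge\eta\tau_t$ for all $0\le j<8\tau_t$. We claim that

$$
\mathbb E\Big[\frac{\mathbf 1_{E_t}}{\tau_t}\sum_{j<8\tau_t}\gamma^jY_{t+j}\Big]\ge\frac{p_0C}4\,\mathbb E\,\frac{\mathbf 1_{\rm reg}(Z_t)}{\tau_t}. \tag{10}
$$

For a monitoring agent, condition on the history up to time $t$, including $\pi_t$, and suppose that $Z_t$ is regular. Couple the actual trajectory with one that keeps $\pi_t$, using the same inputs and transition noise. If the agent deliberates again within the window, the inner sum is at least $C/4$. Otherwise the trajectories agree and the sum equals $X$. Steps 2 and 4 then give (10).

For a prophet with $|\mathcal S|=1$, the inner sum is at least $\min\{C,J\}/4$ on every path with $Z_t$ regular. Conditioning on $Z_t$, Steps 3 and 4 give (10).

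Now fix $k$ and consider the times $t$ for which $E_t$ holds and $t\le k<t+8\tau_t$. If there are any, let $t_0$ be the earliest. They all lie in $[t_0,t_0+8\tau_{t_0})$, so they all satisfy $\tau_t\ge\eta\tau_{t_0}$. Their weights $1/\tau_t$ therefore sum to at most $8/\eta$.

Multiplying (10) by $\gamma^t$ and summing over $t$ gives

$$
\frac8\eta\,\mathcal R(\mu)\ge\frac{p_0C}4\,\nu(\mathbf 1_{\rm reg}/\tau).
$$

Together with (7) and $\mathcal R(\mu)\ge C$, this proves the lemma. ∎

## F. Proof of Theorem 3.6

None of the implied constants above depends on $\varepsilon_0$, once it is below the threshold required in Step 2. Put $N:=\nu(\beta^\star)\ge1$.

Lemma 3.4(a) and (b) give $N\lesssim1+N_0$. Lemma 3.2(a) and Lemma 3.4(b) and (c) give

$$
M_{\beta^\star}\lesssim N+\log(1+N_0)\lesssim1+N_0. \tag{11}
$$

By Lemma 3.2(c),

$$
4D\Gamma\le4\varepsilon_0CM_{\beta^\star}\lesssim\varepsilon_0C(1+N_0). \tag{12}
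$$

Choose $\varepsilon_0$ so that this is at most half of the lower bound in Lemma 3.5. Lemma 2.4(a) then gives $\mathcal L(\mu)\gtrsim C(1+N_0)$ for every monitoring agent, and for every prophet if $|\mathcal S|=1$.

In the other direction, Lemma 2.4(a), Lemma 3.2(b) and (12) give

$$
\mathcal L(\mu_{\beta^\star})\le(2+8\varepsilon_0)\,CM_{\beta^\star}\lesssim C(1+N_0).
$$

So all the losses in the theorem are of order $C(1+N_0)$, and $M_{\beta^\star}\asymp1+N_0$. The first inequality of (11) now reads $1+N_0\lesssim N+\log(1+N_0)$. Since $N\ge1$, the logarithm can be absorbed, and $N\asymp1+N_0$. ∎

## G. Proof of Lemma 4.2

The vectors $\zeta_i$ are independent copies of $W_1$. For each tested pair $(b,j)$, let

$$
p_{b,j}:=\mathbb P\big(h_z(jW_1/\sqrt b)\le2^jCb\big).
$$

Call the sample *accurate at $z$* if every test with $p_{b,j}\ge3/4$ succeeds and every test with $p_{b,j}\le1/4$ fails. By Hoeffding's inequality and a union bound, the sample is inaccurate with probability at most $2\ell(\ell+1)e^{-n/8}\le H^{-3}$. Fix an accurate sample.

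The function $h_z(x)=g_{\pi_z}(z+x)+g_{\pi_z}(z-x)$ is nonnegative, even and convex. It vanishes at $0$, and $\mathbb Eh_z(W_t)=2v(z,t)$.

**The rate is not too large.** Suppose that a tested rate satisfies $b\ge c_1(\lambda(z)+\ell/H)$, where $c_1\ge512$. For $j\le2\ell$ and $t=j^2/b\ge1$, we have $\lambda(z)t\le j^2$ and $64t/H\le j/4$. Lemma 3.4(b) gives

$$
\mathbb Eh_z(jW_1/\sqrt b)\lesssim\frac{Cb}{c_1}(1+j^2)^3e^{j/4}.
$$

For a large universal $c_1$, the left side is thus at most $2^jCb/4$. By Markov's inequality $p_{b,j}\ge3/4$ for all $j$, so $b$ passes. Hence $\widehat\beta(z)\le2\kappa c_1(\lambda(z)+\ell/H)$. This bound is trivial if no tested rate is that large.

**The rate is not too small.** We use the following fact. If a seminorm satisfies $\mathbb P(\|W_1\|\le a)\ge1/4$, then

$$
\mathbb E\|W_1\|^{2j}\le(c_2\,ja^2)^j\qquad(j\ge1) \tag{13}
$$

for a universal $c_2$. To see this, let $\sigma$ be the Lipschitz constant of the seminorm, which we may assume positive. The seminorm dominates the absolute value of a linear functional of Euclidean norm $\sigma$. Bounding the one-dimensional Gaussian density gives $1/4\le a/\sigma$. Gaussian concentration states that $\|W_1\|$ deviates from its mean by $x\sigma$ or more with probability at most $2e^{-x^2/2}$. Thus $\mathbb E\|W_1\|\le a+3\sigma\le13a$, and integrating the tail gives (13).

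There is nothing to prove if $\widehat\beta(z)=1$. Otherwise $\widehat\beta(z)=\kappa b$ for a passing rate $b\ge1/(2H)$. Take $\kappa\ge\max\{13,4c_2\}$. Let $K$ be geometric with parameter $\kappa b$ and independent of $W$, so that $\mathbb EK^j\le j!/(\kappa b)^j$.

The set $\mathcal K_j:=\{h_z\le2^jCb\}$ is the unit ball of a seminorm. Since $p_{b,j}>1/4$, (13) applies with $a=\sqrt b/j$. By Markov's inequality,

$$
\mathbb P(W_K\notin\mathcal K_j)\le\Big(\frac j{\kappa b}\Big)^j\Big(\frac{c_2b}j\Big)^j\le4^{-j}\qquad(j\le2\ell).
$$

Lemma E.1 and (1) give $\mathbb Eh_z(W_K)^2\le108L^2\,\mathbb EK\le108C^2H$. Split the expectation according to the sets $\mathcal K_j$, and use Cauchy–Schwarz outside $\mathcal K_{2\ell}$:

$$
\mathbb Eh_z(W_K)\le2Cb+\sum_{j\ge1}2^{j+1}Cb\,4^{-j}+11C\sqrt H\,2^{-2\ell}\le26\,Cb.
$$

Therefore $U(z,\kappa b)\le13C/\kappa\le C$, and $\widehat\beta(z)\ge\beta^\star(z)$. ∎

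## H. Proof of Theorem 4.3

The sum and the difference of two i.i.d. Gaussian vectors are independent. So $(\zeta_i)_{i\le n}$ is independent of $(Z_t)_{t\ge2n}$. For each $t\ge2n$, the conclusion of Lemma 4.2 therefore fails at $Z_t$ with probability at most $H^{-3}$.

There are no gaps before time $2n$. Given the history at that time, $\widehat\beta$ is a fixed function with values in $[1/H,1]$, so Lemma 3.2 applies from then on. With Lemma 3.4(a), the expected discounted number of deliberations satisfies

$$
\widehat M\le2n+1+\log H+\mathbb E\sum_{t\ge2n}\gamma^t\widehat\beta(Z_t)\lesssim\ell+\nu(\lambda)\lesssim\ell+N_0.
$$

We now use Lemma 3.2(b). Options started where Lemma 4.2 holds contribute gaps of at most $2C\widehat M$ in total. All other options contribute at most

$$
\sum_{t\ge2n}\gamma^tH^{-3}\cdot2CH^{3/2}\le2C.
$$

Thus $\mathcal R(\widehat\mu)\lesssim C(\ell+N_0)$. By Lemma 2.4(a) and (12), the same bound holds for $\mathcal L(\widehat\mu)$. The lower bound of order $C(1+N_0)$ from Appendix F completes the proof. ∎

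## I. Proof of Proposition 4.4

Take $C=1$ and $z_0=-\sqrt H$. There is a *safe* action with reward $0$ and a second action with reward $\varepsilon_0^{3/2}z$. The standard deviation $\sigma$ of the increments is either $\sigma_0:=1/\log^2H$ or $1$. Both instances satisfy the assumptions for large $H$.

When $\sigma=1$, deliberating at every step shows that $\mathcal L^\star\le H$. When $\sigma=\sigma_0$, the inequality $x_+\le\sqrt H\exp(x/(\sigma_0\sqrt H))$ gives

$$
\sum_t\gamma^t\,\mathbb E(Z_t)_+\le\sqrt H\,e^{-1/\sigma_0}\sum_te^{-t/(2H)}=o(1).
$$

Keeping the safe action forever then shows that $\mathcal L^\star\le2$.

Suppose that a blind agent has $\mathcal L\le k\mathcal L^\star$ on both instances, with $1\le k\le\log H$. Its *transcript* consists of its random seed and the inputs it sees before time $H$. Let $E$ be the event, determined by the transcript, that before time $H$:

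1. the agent deliberates at most $32k$ times;
2. every input it sees is at least $-2\sqrt H$;
3. it plays the safe action at least $H/2$ times.

Under $\sigma_0$, the expected number of deliberations before time $H$ is at most $8k$, so condition 1 fails with probability at most $1/4$. With probability $1-o(1)$, the input stays within $\sqrt H/2$ of $z_0$ until time $H$. On that event condition 2 holds, and violating condition 3 costs $\Omega(H^{3/2})$. Hence $\mathbb P_{\sigma_0}(E)\ge1/2$ for large $H$.

Given the seed, each deliberation time is determined by the earlier observations. The density of each observed increment under $\sigma=1$ is at least $\sigma_0$ times its density under $\sigma_0$. Therefore

$$
\mathbb P_1(E)\ge\tfrac12\,\sigma_0^{32k}.
$$

On $E$, some single option plays the safe action for $m\ge H/(64k)$ steps before time $H$. Given the transcript, the input during this option is a Gaussian bridge, or a free walk if it is the last option. Under $\sigma=1$, its mean is at least $-2\sqrt H$, and its variance is at least $m/6$ on the middle third of these steps. At each such step, the conditional probability that $Z_t\ge\sqrt H$ is at least $e^{-O(k)}$. Consequently,

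$$
kH\ge\mathcal L(\mu)\ge H^{3/2}\exp\big(-O(k\log\log H)\big),
$$

which forces $k\gtrsim\log H/\log\log H$. ∎

## J. Proof of Proposition 5.1

With one state, the loss is the expected discounted sum of the charges and the gaps $\max_aR(a,Z_t)-R(A_t,Z_t)$. Discounting changes contributions up to time $H$ by a factor of at most $4$.

**(a)** Assumption 2.2 holds for large $H$, with $\bar\beta\lesssim H^{-1/3}$. We have

$$
v(z,k)\le2H^{-1/2}\,\mathbb E\big[|W_k|\,\mathbf 1\{|W_k|>|z|\}\big]\lesssim H^{-1/2}k^5|z|^{-9}.
$$

So $U(z,b)\lesssim H^{-1/2}b^{-6}|z|^{-9}$, and

$$
\beta^\star(z)\lesssim1/H+\min\{H^{-1/3},\,H^{-1/12}|z|^{-3/2}\}.
$$

The minimum has integral $O(H^{-1/6})$ over $\mathbb R$. For $t\ge1$ the density of $Z_t$ is at most $t^{-1/2}$, and $\sum_{t\ge1}\gamma^tt^{-1/2}\lesssim\sqrt H$. Hence $\nu(\beta^\star)\lesssim H^{1/3}$, and Theorem 3.6 gives the upper bound.

Let $m:=\lceil\sqrt H\rceil$. A constant rate of at least $1/m$ incurs charges of $\Omega(\sqrt H)$. For a smaller rate, take $\Theta(\sqrt H)$ disjoint windows $(t,t+m]$ within $[H/2,H]$. Each contains no deliberation with probability at least $1/4$, independently of the input. Its expected gap is then at least

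$$
H^{-1/2}\sum_{j\le m}\big(\mathbb E|Z_{t+j}|-\mathbb E|Z_t|\big)\gtrsim m^2/H\ge1.
$$

Summing over the windows gives $\Omega(\sqrt H)$.

For (b) and (c), condition on a blind agent's seed and on the history up to time $t$. These determine whether it deliberates in $(t,t+m]$. Its conditional expected undiscounted loss in that window is therefore at least the smaller of $1$ and the least expected gap of a fixed action.

**(b)** Deliberating at time $0$ and at each jump loses at most $2$. For a blind agent, divide $[0,H]$ into windows of length $m=\lceil\sqrt H\rceil$. Each starts at $z_0$ with probability at least $1/4$. From there, action $-$ has expected gap $\Omega(m)$. Action $+$ has expected gap $\Omega(m^2/H)=\Omega(1)$, because of downward jumps. Summing over the windows gives $\Omega(\sqrt H)$.

**(c)** A monitoring agent that switches only when its current action has negative reward incurs no gaps. Between its deliberations, the input must travel a distance of at least $\sqrt H$. By Kolmogorov's inequality, this takes more than $H/2$ steps with probability at least $1/2$. Its loss is therefore $O(1)$.

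For a blind agent, fix $k$ and take $k$ consecutive windows of length $\lfloor H/k\rfloor$. Each starts in $[-\sqrt H,\sqrt H]$ with probability at least $1/2$. From there, either fixed action has expected gap at least $c_kH$ for large $H$, where $c_k>0$ depends only on $k$. The loss is thus at least $k/8$ for all large $H$. Since $k$ is arbitrary, it tends to infinity. ∎
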